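# Sparse Soft Ferns: Smooth Table Voting with Linearly Many Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional Tables are trained by replacing the $K$-bit index of a fern with a probability distribution over its $2^K$ words. We ask how many words must be active for this relaxation to be smooth. Smoothness is measured by the *steepness*, the Euclidean Lipschitz constant of the square roots of the probabilities, which bounds the input gradient for every table with entries in $[0,1]$. Continuity alone forces $K+1$ active words, and the least possible steepness, $\pi/4$, forces all $2^K$. We show that $O_\varepsilon(K)$ words give steepness $\pi/4+\varepsilon$. More precisely, for $CK\le m\le e^{c\sqrt K}$, the optimal steepness with $m$ active words is $\pi/4+\Theta(1/\log^2(m/K))$. The upper bound follows from a general theorem that reduces the multiplicity of a partition of unity in $K$ dimensions to $O_\varepsilon(K)$, while increasing its steepness by a factor of at most $1+\varepsilon$.

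## I. Introduction

Table-based networks exchange arithmetic for memory access. In the Convolutional Table (CT) networks of Dekel, Keller and Bar-Hillel [1], a fern applies $K$ comparisons to a patch and reads one of $2^K$ table rows. For gradient-based training, each comparison is softened, and each word is weighted by the product of its soft bits. A patch with $j$ ambiguous bits then activates $2^j$ rows. The authors of [1] track the number of active words during training, and control it by keeping most bits outside the soft zone.

This raises a question about the relaxation itself: *how many rows must a soft fern read in order to be as smooth as one that reads the whole table?* We require both properties at every input, including inputs at which all bits are ambiguous.

In Section III, we define general soft word calculators and their steepness. The familiar constructions have only one of the two properties. A product of cosines has steepness $\pi/4$ and reads $2^K$ rows. Simplex interpolation reads $K+1$ rows, but its gradients can be of order $\sqrt K$.

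In Section IV, we prove that the properties are compatible for arbitrary partitions of unity. A random sample of $O(K)$ features preserves local distances near most inputs, although it may fail somewhere. We therefore stack independent samples, and move between them along a Lipschitz surface that avoids all the failures.

In Section V, we apply this theorem to ferns and prove a matching lower bound. The optimal steepness with $m$ active words is
$$\Lambda^*(K,m)=\frac{\pi}{4}+\Theta\!\left(\frac1{\log^2(m/K)}\right),\qquad CK\le m\le e^{c\sqrt K}.$$

The paper thus makes two contributions. First, it shows that linear multiplicity, which is the order imposed by topology, costs an arbitrarily small factor in smoothness. Second, it determines the sparsity:steepness trade-off of a soft fern. The results are asymptotic and count table reads. We do not give a fast algorithm for computing the weights.

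## II. Related Work

The relaxation of [1] is multilinear interpolation of the table. Related differentiable tree models obtain sparsity from gates that saturate [2], [3]. Any product of $K$ continuous gates activates all $2^K$ words at some input. Simplex interpolation, also known as the Lovász extension, was used for lookup tables by Gupta et al. [4]. Its Lipschitz constant of order $\sqrt K$ is the best earlier bound we know of with $O(K)$ active words. We replace it by a constant.

Dimension-free stability originates in the spherical cubes of Kindler, O'Donnell, Rao and Wigderson [5], which build on work of Raz [6]. Alon and Klartag [7] explained it through the first Dirichlet eigenfunction of the cube. The cosine product below is the corresponding calculator, and our lower bound starts from the same eigenfunction. Lee and Naor [8] obtained partitions of unity by averaging random partitions. These constructions give no linear bound on the multiplicity.

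Linear multiplicity is achieved by the secluded partitions used in list-replicable learning [9]. These are tilings by unit cubes in which each $\ell_\infty$ ball of radius $1/(2K)$ meets at most $K+1$ tiles. Corollary 1 obtains $O(K)$ parts for Euclidean balls of radius $c/\sqrt K$. Random constructions typically give multiplicity $O(K\log K)$, as in the coverings of Erdős and Rogers [10]. A plain union bound would lose the same logarithm here.

Several ideas in the proof are borrowed. Sampling shared points under a density is standard in correlated sampling [11], and our window function is the usual near-extremizer of Hardy's inequality. Avoiding random obstacles by a Lipschitz graph is the subject of Lipschitz percolation [12]. Since our obstacles are dependent, we use the multiscale decomposition into islands of Gács [13], in the form given by Durand, Romashchenko and Shen [14].

## III. Soft Word Calculators

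Let $x_k$ be the value of the $k$-th bit-function, divided by the half-width of the soft zone and clipped to $[-1,1]$. We write words as $b\in\{-1,1\}^K$. Norms are Euclidean unless indicated otherwise, and $c,C$ denote positive absolute constants.

A *soft word calculator* is a continuous map $p$ from $[-1,1]^K$ to probability distributions on words, such that
$$p_b(x)=0\quad\text{whenever } x_k=-b_k \text{ for some } k. \tag{1}$$
Thus a bit outside the soft zone is never flipped, and annealing recovers the hard fern. A table $W$ produces the output $\sum_b p_b(x)W_b$.

A word is *active* at $x$ if $p_b(x)>0$. We consider three quantities:

- The *word count* $m(p)$ is the largest number of words active at one input.
- The *gain* $\Gamma(p)$ is the largest Lipschitz constant of the output, over all tables with entries in $[0,1]$.
- The *steepness* $\Lambda(p)$ is the Lipschitz constant of the unit vector $\psi(x)=(\sqrt{p_b(x)})_b$.

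Let $\Lambda^*(K,m)$ be the infimum of $\Lambda(p)$ subject to $m(p)\le m$.

Steepness bounds the gradient in terms of the disagreement among the votes. Let $\bar W$ and $\mathrm{sd}(W)$ be the mean and standard deviation of a scalar table under $p(x)$. For a unit vector $v$, almost everywhere,
$$\Big|\partial_v\sum_b p_bW_b\Big|=2\Big|\sum_b\psi_b(W_b-\bar W)\,\partial_v\psi_b\Big|\le2\Lambda(p)\,\mathrm{sd}(W).$$
Hence $\Gamma(p)\le\Lambda(p)$. The table $W_b=(1+b_1)/2$ shows that $\Gamma(p)\ge1/2$.

The *cosine product* is given by
$$\psi_b^{\cos}(x)=\prod_{k=1}^K\cos\Big(\frac\pi4(1-b_kx_k)\Big).\tag{2}$$
The $K$ partial derivatives of this vector are orthogonal and have norm $\pi/4$, so its steepness is $\pi/4$.

The following table compares the calculators. The first gain is attained near a corner by the indicator of one word, and the second is attained by parity.

| Calculator | Word count | Gain | Steepness |
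|---|---|---|---|
| Linear-sigmoid product [1] | $2^K$ | $\sqrt K/2$ | $\infty$ |
| Simplex interpolation [4] | $K+1$ | $\sqrt K/2$ | $\infty$ |
| Cosine product | $2^K$ | $\le\pi/4$ | $\pi/4$ |
| This work | $Ke^{O(1/\sqrt\varepsilon)}$ | $\le\pi/4+\varepsilon$ | $\le\pi/4+\varepsilon$ |

The next lemma describes the two ends of the trade-off.

**Lemma 1.** *Every soft word calculator has $m(p)\ge K+1$ and $\Lambda(p)\ge\pi/4$. The cosine product is the only one with $\Lambda(p)=\pi/4$.*

*Proof.* Lebesgue's covering theorem [15] states that if finitely many closed sets cover the $K$-cube, and none meets two opposite facets, then some point lies in $K+1$ of them. Apply it to the sets $\{p_b\ge2^{-K}\}$.

By (1), the endpoints of an axis-parallel segment of length $2$ are mapped by $\psi$ to orthogonal unit vectors. The image of the segment is a spherical curve of length at least $\pi/2$, so $\Lambda\ge\pi/4$. If equality holds, every such image is a quarter of a great circle, traversed at constant speed. The values at the vertices of the cube are fixed by (1), and interpolating one coordinate at a time gives (2). ∎

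## IV. Sparse Refinement of a Partition of Unity

For a finite set $I$, let $S_I$ be the set of nonnegative unit vectors in $\mathbb R^I$. The squared coordinates of a map into $S_I$ form a partition of unity.

**Theorem 1.** *Let $X\subset\mathbb R^K$ be compact and convex, let $\psi:X\to S_I$ be $L$-Lipschitz with $L>0$, and let $0<\varepsilon\le1$. Let $\mathcal W\subset[0,1]^I$ be any set of at most $2^K$ tables. There is a map $\psi':X\to S_I$ such that:*

*(a) $\psi'$ is $(1+\varepsilon)L$-Lipschitz;*

*(b) every $\psi'(x)$ has at most $Ke^{C/\sqrt\varepsilon}$ nonzero coordinates;*

*(c) if $\psi'_i(x)>0$, then $\psi_i(y)>0$ for some $y$ with $|x-y|<\varepsilon/L$;*

*(d) $\big|\sum_iW_i(\psi_i'(x)^2-\psi_i(x)^2)\big|\le\varepsilon$ for all $x\in X$ and $W\in\mathcal W$.*

The bound in (b) depends neither on $I$ nor on the diameter of $X$.

The proof occupies this section. Rescale so that $L=1$, and set
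$$\eta=\frac\varepsilon{20},\quad \ell=\frac\pi{\sqrt\eta},\quad H=e^\ell,\quad\delta=\frac{\eta^3}{4H},\quad\kappa=\frac{\eta^2\delta^2}{4H^2}.$$
Let $\mathcal N\subset X$ be a maximal set with pairwise distances at least $\delta$. Every point of $X$ is within $\delta$ of $\mathcal N$. By comparing volumes, a ball of radius $r$ contains at most $(1+2r/\delta)^K$ points of $\mathcal N$.

### A. Bounded features

We first replace $\psi$ by bounded functions whose supports overlap little at distant inputs.

**Lemma 2.** *There are a measure space $(\Omega,\nu)$, labels $i(\omega)\in I$, and functions $f_x:\Omega\to[0,H]$ for $x\in\mathcal N$, with the following properties. Write $E_x=\{f_x>0\}$.*

*(i) Every $\omega\in E_x$ has $\psi_{i(\omega)}(x)>0$, and $\int_{i(\omega)=i}f_x^2\,d\nu=\psi_i(x)^2$ for each $i$.*

*(ii) $\|f_x-f_y\|_{L^2(\nu)}^2\le(1+\eta)(1+\eta^2)|x-y|^2$.*

*(iii) $\nu(E_x\cap E_y)\le\frac12e^{-\eta^2|x-y|^2/2}$, including when $x=y$.*

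*Proof.* Let $\gamma_x$ be the Gaussian density on $\mathbb R^K$ with mean $\eta x$ and covariance $\frac14\mathrm{Id}$. Define the unit vectors $\alpha_x(i,z)=\psi_i(x)\sqrt{\gamma_x(z)}$ in $L^2(I\times\mathbb R^K)$. Then
$$\langle\alpha_x,\alpha_y\rangle=\langle\psi(x),\psi(y)\rangle\,e^{-\eta^2|x-y|^2/2}.\tag{3}$$
Since $1-uv\le(1-u)+(1-v)$ for $u,v\in[0,1]$, we get $\|\alpha_x-\alpha_y\|^2\le(1+\eta^2)|x-y|^2$.

Let $w(s)=\sqrt{2/\ell}\,\sin(\pi s/\ell)$ on $[0,\ell]$, and let $w=0$ elsewhere. Thus $\int w^2=1$ and $\int (w')^2=\eta$. For $A>0$, put
$$\phi_A(s)=Ae^s\,w(s+\ln A),$$
and put $\phi_0=0$. Then $0\le\phi_A\le H$ and $\int\phi_A^2e^{-2s}ds=A^2$.

For $A,B>0$, the bound $\|w(\cdot+u)-w\|_2^2\le\eta u^2$ gives
$$\int(\phi_A-\phi_B)^2e^{-2s}ds\le(A-B)^2+\eta AB\ln^2(A/B)\le(1+\eta)(A-B)^2.$$
The last step uses $|u|\le2|\sinh(u/2)|$. The resulting inequality also holds if $A$ or $B$ is zero.

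Take $\Omega=I\times\mathbb R^K\times\mathbb R$, with counting measure times $dz$ times $e^{-2s}ds$. The label is the first coordinate. Define $f_x(i,z,s)=\phi_{\alpha_x(i,z)}(s)$. Integrating first over $s$ proves (i) and (ii).

On $E_x\cap E_y$ we have $s>-\ln\min(\alpha_x,\alpha_y)$. The measure of this set is therefore at most $\frac12\int\min(\alpha_x,\alpha_y)^2\le\frac12\langle\alpha_x,\alpha_y\rangle$, and (3) proves (iii). ∎

### B. Sampled sheets

Restrict $\nu$ to $\bigcup_{x\in\mathcal N}E_x$, which has finite measure. Let $\Pi_0,\dots,\Pi_{h_{\max}}$ be independent Poisson processes of intensity $n\nu$, called *sheets*. The numbers $n$ and $h_{\max}$ are chosen in Lemma 4. Define
$$F_h(x)=n^{-1/2}\,(f_x(\omega))_{\omega\in\Pi_h}.$$

A *site* is a pair $(x,h)$ consisting of a net point and a sheet index. The distance between sites is
$$D((x,h),(y,h'))=|x-y|+|h-h'|.$$

The *tests* at $x$ are the following functions and their negatives:

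- the indicator $1_{E_x}$;
- $f_xf_y/H^2$, for $y\in\mathcal N$ with $|x-y|\le2$;
- $W_{i(\omega)}f_x(\omega)^2/H^2$, for $W\in\mathcal W$.

There are at most $(30/\delta)^K$ tests, and each test $\tau$ satisfies $|\tau|\le1_{E_x}$. The site $(x,h)$ is *bad* if some test at $x$ has
$$\frac1n\sum_{\omega\in\Pi_h}\tau(\omega)-\int\tau\,d\nu>\kappa,\tag{4}$$
and is *good* otherwise.

The map $F_h$ is $(1+\eta)$-Lipschitz on the net points that are good in sheet $h$. Indeed, for two such points with $\delta\le|x-y|\le2$,
$$|F_h(x)-F_h(y)|^2\le\|f_x-f_y\|^2+4\kappa H^2\le(1+\eta)^2|x-y|^2.$$
For $|x-y|>2$, it suffices that both vectors are nonnegative and have squared norm at most $2$.

Call a set of sites *scattered* if, for each of its members and each $k\ge1$, the $k$-th nearest other member (if any) is at distance at least $2k/\eta$.

**Lemma 3.** *The probability that all sites of a given scattered set of size $q$ are bad is at most $\big[(30/\delta)^Ke^{-\kappa^2n/8}\big]^q$.*

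*Proof.* Regard the sheets as one Poisson process $\Pi$ on disjoint copies of $\Omega$, each carrying $\nu$. For a site $u=(x,h)$, let $E_u$ be the copy of $E_x$ in sheet $h$. Lemma 2 gives $\nu(E_u\cap E_v)\le\frac12e^{-\eta^2D(u,v)^2/2}$ for all sites, since the intersection is empty for different sheets.

Let $N=\sum_u1_{E_u}$, summed over the given set. Fix $u$ and list the sites as $u_0=u,u_1,\dots$ by increasing distance from $u$. If $\omega\in E_u$, and $k$ is the largest index with $\omega\in E_{u_k}$, then $N(\omega)\le k+1$. Hence
$$\int_{E_u}Ne^N\,d\nu\le\frac12\sum_{k\ge0}(k+1)e^{k+1-2k^2}<3.$$
Summing over $u$ gives $\int N^2e^N\,d\nu\le3q$.

Choose one test at each site, viewed as a function on that site's sheet. Let $\tau$ be their sum, so that $|\tau|\le N$. For $0<s\le1$, the exponential formula for Poisson processes yields
$$\ln\mathbb E\exp\Big(s\sum_{\omega\in\Pi}\tau(\omega)-sn\!\int\!\tau\,d\nu\Big)=n\!\int(e^{s\tau}-1-s\tau)\,d\nu\le\frac{ns^2}2\!\int N^2e^N d\nu\le2ns^2q.$$
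By Markov's inequality with $s=\kappa/4$, all the chosen tests satisfy (4) with probability at most $e^{-\kappa^2nq/8}$. A union bound over the choices finishes the proof. ∎

### C. A surface that avoids the bad sites

**Lemma 4.** *There are $n=Ke^{O(1/\sqrt\varepsilon)}$, an integer $h_{\max}$, a realization of the sheets, and an $\eta$-Lipschitz function $a:X\to[0,h_{\max}]$, such that $|a(x)-h|\ge2$ for every bad site $(x,h)$.*

*Proof.* Define slopes and scales by
$$\theta_j=\eta2^{-j-1},\qquad r_0=8/\eta,\qquad r_{j+1}=140\,r_j/\theta_j.$$
Let $B_0$ be the set of bad sites. Let $B_{j+1}$ consist of those $u\in B_j$ for which some $v\in B_j$ satisfies
$$r_j<D(u,v)\le r_{j+1}/10.\tag{5}$$

**The sets $B_j$ die out.** A $0$-*witness* rooted at $u$ is the set $\{u\}$. A $(j+1)$-witness rooted at $u$ is the union of two $j$-witnesses, rooted at $u$ and at a site $v$ satisfying (5). Every $u\in B_j$ is the root of a $j$-witness consisting of bad sites.

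By induction, a $j$-witness lies within $r_j/5$ of its root. The two halves of a $(j+1)$-witness are therefore more than $r_j/2$ apart. In particular, a $j$-witness has exactly $2^j$ sites.

Witnesses are scattered. To see this, fix a member and let $2^s\le k<2^{s+1}$. The constituent $s$-witness containing it has fewer than $k$ other sites. Every remaining site is at distance at least $r_s/2\ge2^{s-1}r_0>2k/\eta$.

For $r\ge1$, at most $(3r/\delta)^{2K}$ sites lie within distance $r$ of a given site. Let $M_j$ be the largest number of $j$-witnesses with a given root. Then $M_0=1$ and $M_{j+1}\le(3r_{j+1}/\delta)^{2K}M_j^2$. Since $\ln r_s=O(s^2+(s+1)\ln(1/\eta))$,
$$2^{-j}\ln M_j\le2K\sum_{s\ge1}2^{-s}\ln(3r_s/\delta)=O(K\ln(1/\delta)).$$

Take $n=CK\kappa^{-2}\ln(1/\delta)$ with $C$ sufficiently large. This is $Ke^{O(1/\sqrt\varepsilon)}$. By Lemma 3,
$$\Pr(u\in B_j)\le e^{-2^j}$$
for every site $u$, whatever the value of $h_{\max}$.

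Choose $T\ge1$ so large that $|\mathcal N|(r_T+1)e^{-2^T}<1$, and set $h_{\max}=\lfloor r_T\rfloor$. With positive probability $B_T$ is empty. Fix such a realization.

**Construction of the surface.** For $j=T,\dots,0$, we construct a function $a_j\ge0$ with Lipschitz constant at most $\sum_{s\ge j}\theta_s\le\eta$, such that
$$|a_j(x)-h|\ge r_j\quad\text{for all }(x,h)\in B_j.\tag{6}$$
Start with $a_T=0$. Given $a_{j+1}$, call $(y,h')\in B_j$ *near* if $|a_{j+1}(y)-h'|<r_j$. By the induction hypothesis, no near site belongs to $B_{j+1}$. Let $P\subset X$ be the projection of the near sites, and set
$$a_j(x)=a_{j+1}(x)+\big(4r_j-\theta_j\operatorname{dist}(x,P)\big)_+.$$
The added term is zero if $P$ is empty.

To verify (6), take $(x,h)\in B_j$. If the added term vanishes at $x$, then the site is not near, and (6) holds. It also holds if $|a_{j+1}(x)-h|\ge5r_j$.

In the remaining case, there is a near site $(y,h')$ with $|x-y|<4r_j/\theta_j$, and $|h-h'|\le6r_j+|x-y|$. The distance between the two sites is at most $14r_j/\theta_j=r_{j+1}/10$. Since $(y,h')\notin B_{j+1}$, this distance is in fact at most $r_j$. Consequently,
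$$h\le a_{j+1}(x)+2r_j\qquad\text{and}\qquad a_j(x)\ge a_{j+1}(x)+3r_j,$$
which proves (6).

Finally, $a_0\le4\sum_{j<T}r_j\le h_{\max}$ and $r_0\ge2$. Take $a=a_0$. ∎

### D. Extension, thresholding and gluing

*Proof of Theorem 1.* Fix the sheets and the surface from Lemma 4.

**Extension.** Kirszbraun's theorem [16] states that a Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant. Extend $F_h$ from its good net points to a $(1+\eta)$-Lipschitz map $\tilde F_h:X\to\mathbb R^{\Pi_h}$. If the sheet has no good points, take $\tilde F_h=0$.

The extension may be dense, and it may use labels forbidden by (c). We repair both defects coordinatewise. Put
$$\chi_\omega(x)=\frac H{\sqrt n}\Big(2-\frac2\eta\operatorname{dist}\big(x,\{\psi_{i(\omega)}>0\}\big)\Big)_+,$$
$$G_h(x)_\omega=\min\Big\{\Big(\tilde F_h(x)_\omega-\frac\eta{\sqrt n}\Big)_+,\ \chi_\omega(x)\Big\}.\tag{7}$$

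**Estimates near the surface.** Suppose that $|a(x)-h|\le1$, and choose $y\in\mathcal N$ with $|x-y|\le\delta$. Then $|a(y)-h|<2$, so $(y,h)$ is good. The vector $\Delta=\tilde F_h(x)-F_h(y)$ has norm at most $2\delta$. Hence the set $J=\{\omega:\Delta_\omega>\eta/\sqrt n\}$ satisfies
$$|J|\le4\delta^2n/\eta^2\le n/4.$$

Since $\delta\le\eta/2$, Lemma 2(i) gives $F_h(y)_\omega\le\chi_\omega(x)$ for all $\omega$. For $\omega\notin J$, the first argument in (7) is at most $F_h(y)_\omega$, and so it attains the minimum. We draw three conclusions.

First, $G_h(x)$ is supported on $J\cup(\Pi_h\cap E_y)$. Goodness gives $|\Pi_h\cap E_y|\le(\frac12+\kappa)n$, so the support has size at most $n$.

Second, $|G_h(x)_\omega-F_h(y)_\omega|\le|\Delta_\omega|+\eta n^{-1/2}1_{E_y}(\omega)$. Together with $\big||F_h(y)|^2-1\big|\le\kappa H^2$, this gives
$$|G_h(x)-F_h(y)|\le2\eta,\qquad\big||G_h(x)|-1\big|\le3\eta.\tag{8}$$

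Third, traverse any segment in $X$ at unit speed. Almost everywhere, the derivative of a minimum of two Lipschitz functions equals the derivative of each argument that attains it. Each $\chi_\omega$ is $2H/(\eta\sqrt n)$-Lipschitz. Thus, at almost every point of the segment with $|a(x)-h|\le1$,
$$|\dot G_h|^2\le(1+\eta)^2+|J|\frac{4H^2}{\eta^2n}\le(1+\eta)^2+\eta^2\le(1+2\eta)^2.\tag{9}$$

**Gluing.** Let $\beta(s)=\cos(\pi s/2)$ on $[-1,1]$, and let $\beta=0$ elsewhere. For $s\in[0,h_{\max}]$, the vector $(\beta(s-h))_h$ has norm $1$, has at most two nonzero entries, and is $\pi/2$-Lipschitz in $s$. Define the orthogonal direct sum
$$\Psi(x)=\bigoplus_h\beta(a(x)-h)\,G_h(x).$$
It has at most $2n$ nonzero coordinates. By (8) and (9), $\big||\Psi|-1\big|\le3\eta$ everywhere, and almost everywhere along each segment,
$$|\dot\Psi|\le1+2\eta+\tfrac\pi2\eta(1+3\eta)\le1+4\eta.$$

Let $\psi_i'(x)$ be the norm of the block of coordinates of $\Psi(x)/|\Psi(x)|$ that carry label $i$. Taking norms of blocks is $1$-Lipschitz, and $X$ is convex. So the Lipschitz constant of $\psi'$ is at most $(1+4\eta)/(1-3\eta)\le1+\varepsilon$. This proves (a). The support bound $2n$ proves (b), and the cap $\chi_\omega$ proves (c).

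For (d), write $Q(v)=\sum_\omega W_{i(\omega)}v_\omega^2$, and note that $|Q(v)-Q(v')|\le|v-v'|\,|v+v'|$. With $h$ and $y$ as above, the consecutive differences among
$$Q(G_h(x)),\qquad Q(F_h(y)),\qquad\sum_iW_i\psi_i(y)^2,\qquad\sum_iW_i\psi_i(x)^2$$
are at most $5\eta$, $\kappa H^2$ and $2\delta$ in absolute value. The number $Q(\Psi(x))$ is a convex combination of the numbers $Q(G_h(x))$, and normalization changes it by at most $7\eta$. The total error is at most $14\eta\le\varepsilon$. ∎

## V. The Sparsity:Steepness Trade-off

### A. Matching bounds

The following theorem answers the question of Section I. It also shows that the exponent $1/\sqrt\varepsilon$ in Theorem 1 has the correct order.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, whenever $CK\le m\le e^{c\sqrt K}$,*
$$\frac\pi4+\frac c{\ln^2(m/K)}\ \le\ \Lambda^*(K,m)\ \le\ \frac\pi4+\frac C{\ln^2(m/K)}.$$
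*The upper bound holds for all $m\ge CK$.*

*Proof.* **Upper bound:** Let $0<\varepsilon\le1/4$. Define $\psi(x)$ by evaluating (2) at $x/(1-2\varepsilon)$, clipped to the cube. This map is $L$-Lipschitz with $L=\pi/(4(1-2\varepsilon))$. Moreover, $\psi_b(y)>0$ implies $b_ky_k>-1+2\varepsilon$ for every $k$.

Apply Theorem 1. Since $\varepsilon/L<2\varepsilon$, part (c) shows that $p_b=(\psi_b')^2$ satisfies (1). Its word count is at most $Ke^{C/\sqrt\varepsilon}$, and its steepness is at most $\frac\pi4(1+6\varepsilon)$. Choose $\varepsilon=(C/\ln(m/K))^2$, which is at most $1/4$ once $m/K$ exceeds an absolute constant.

**Lower bound:** Let $p$ have word count at most $m$ and finite steepness. Put
$$\lambda=\frac4\pi\Lambda(p),\qquad\sigma=\sqrt{\lambda^2-1},\qquad\zeta=\sigma+\sqrt{2/K}.$$
We prove that
$$\zeta\ge\frac1{6\,(8+\ln(m/K))}.\tag{10}$$
We may assume $\lambda\le2$. The idea is that most of the probability lies on words with amplitude between roughly $m^{-1/2}$ and $K^{-1/2}$, whereas near-optimal steepness requires a long logarithmic range of amplitudes.

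For each word $b$, use the coordinates $t_k=\frac\pi4(1-b_kx_k)\in[0,\pi/2]$, and write $u=\psi_b$. All derivatives below are taken in these coordinates. The symbol $\int$ denotes averaging over the cube and summing over $b$. Thus $\langle g\rangle=\int u^2g$ is an expectation. The Lipschitz bound gives $|\nabla u|\le\lambda$ and $\int|\nabla u|^2\le K\lambda^2$.

Define the vector $\xi$ by $\xi_k=\partial_ku+u\tan t_k$. The function $u$ is Lipschitz and vanishes at $t_k=\pi/2$. Integration by parts therefore has no boundary terms, and gives
$$\int|\xi|^2=\int|\nabla u|^2-K\int u^2\le K\sigma^2.\tag{11}$$

Let $Y_k=-\sin2t_k$ and $Z=\frac4K\sum_k\sin^2t_k-1$. Then $|Y|\le\sqrt K$, and direct computation gives
$$\operatorname{div}Y=K(Z-1),\qquad\nabla Z=-\frac4KY,\qquad\nabla u\cdot Y=\xi\cdot Y+\frac K2(1+Z)u.\tag{12}$$
The field $Y$ is tangent to the boundary, so $\int\operatorname{div}(u^2gY)=0$ for every Lipschitz $g$, which may depend on $b$. Expanding with (12), and applying Cauchy–Schwarz with (11), yields
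$$\Big|\frac1K\langle\nabla g\cdot Y\rangle+2\langle gZ\rangle\Big|=\frac2K\Big|\int ug\,\xi\cdot Y\Big|\le2\sigma\langle g^2\rangle^{1/2}.\tag{13}$$

Taking $g=Z$ gives $\langle Z^2\rangle\le2/K+\sigma\langle Z^2\rangle^{1/2}$, and hence $\langle Z^2\rangle^{1/2}\le\zeta$. By (11) and (12), every measurable set $A$ of pairs $(b,x)$ on which $u>0$ then satisfies
$$\frac1K\Big\langle1_A\frac{\nabla u\cdot Y}u\Big\rangle\ge\frac12\langle1_A\rangle-\frac32\zeta.\tag{14}$$

For the set $A_+=\{u\ge8/\sqrt K\}$, the left side of (14) is at most $\frac14\langle1_{A_+}\rangle$. Thus $\langle1_{A_+}\rangle\le6\zeta$. The set $\{u\le1/(2\sqrt m)\}$ has probability at most $1/4$, because at most $m$ words are active at any input. Therefore the set
$$A=\{1/(2\sqrt m)<u<8/\sqrt K\}$$
has $\langle1_A\rangle\ge\frac34-6\zeta$.

Let $R=\ln(16\sqrt{m/K})$, and let $g$ be $\ln(2\sqrt m\,u)$ clipped to $[0,R]$. This function is Lipschitz, with $\nabla g=1_A\nabla u/u$ almost everywhere. By (13), the left side of (14) is at most $4R\zeta$. Consequently,
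$$\frac38\le\Big(4R+\frac92\Big)\zeta\le\big(16+2\ln(m/K)\big)\zeta,$$
which proves (10).

If $e^8K\le m\le e^{\sqrt K/34}$, then $\sqrt{2/K}$ is at most half the right side of (10). Hence $\sigma\ge1/(24\ln(m/K))$. Since $\Lambda(p)=\frac\pi4\sqrt{1+\sigma^2}$, the lower bound follows. ∎

### B. Hard word calculators

Selecting the heaviest word gives a deterministic encoding that takes few values on every small Euclidean ball.

**Corollary 1.** *There is a partition of $\mathbb R^K$ into sets of $\ell_\infty$-diameter at most $1$, such that every Euclidean ball of radius $c/\sqrt K$ meets at most $CK$ parts.*

*Proof.* By Theorem 2, there is a calculator with steepness at most $1$ and word count $m=O(K)$. Reflect it across the facets to all cubes of the grid, indexing the words by grid vertices. By (1), the definitions agree on common faces. The resulting amplitude map on $\mathbb R^K$ is therefore $1$-Lipschitz.

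Assign each point to a vertex of largest amplitude, breaking ties in a fixed order. Each part has $\ell_\infty$-diameter at most $4$. If $y$ is assigned to $b$, then $\psi_b(y)\ge m^{-1/2}$, so $b$ is active at every $x$ with $|x-y|<m^{-1/2}$. An open ball of this radius thus meets at most $m$ parts. Rescale by $1/4$. ∎

## VI. Summary and Future Work

A soft fern does not need exponentially many table reads in order to be smooth. All $2^K$ words are required only for exactly optimal steepness. Any fixed excess permits $O(K)$ words, and the necessary excess decays as the inverse square of $\log(m/K)$. The sparse calculator works for all tables at once, so it can remain fixed while the table is trained.

Three questions remain. The first concerns word counts between $K+1$ and $CK$; in particular, we do not know whether exactly $K+1$ words allow bounded gain. The second is the order of the excess steepness beyond $e^{c\sqrt K}$ words. The third is computational. Our construction uses a net of the whole cube and very large constants, so it offers no saving at the values $K\approx8$ used in [1]. It is open whether $O(K)$ words and bounded steepness can be achieved by a calculator that runs in polynomial time.
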